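# Semi-supervised inference of the mean beyond consistent estimation: an information bound and an estimator that attains it

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang and Bradic (2022) derived the limit law of a semi-supervised mean estimator from consistent estimation of the outcome model, which for a slope with $s$ nonzero entries is available when $s\log p=o(n)$. We determine what is possible beyond this range when $p/n\to\infty$. Let $S^*$ maximize $I(Y;X_S)-|S|\log(p/n)/n$, where $I$ denotes mutual information. We construct an unbiased estimator whose normal confidence intervals need no sparsity, consistency or correct specification. In multiple-index models with unknown link and noise law, and with independent or Gaussian covariates, its variance is at most the classical efficiency bound computed from $X_{S^*}$ alone, ties in the maximization aside. For independent and identically distributed covariates, $o(n)$ of them relevant, a matching local minimax bound holds at every such law. With $s$ equal coefficients, the classical bound is attained when $s\log(p/n)/n$ has a limit below $I(Y;X)$, and the sample mean cannot be improved when the limit is above it.

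*Some key words:* Cross-fitting; Efficiency bound; Model-lean inference; Mutual information; Sparsity.

## 1. Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, where $X\in\mathbb R^p$, together with $m$ further independent copies of $X$. The target is $\theta=E(Y)$. We write $\tau=n/(n+m)$ and $\sigma_Y^2=\mathrm{var}(Y)$. The law $P$ may change with $n$, the size $m$ is arbitrary, and $p/n\to\infty$.

Let $\beta^*$ be the population least-squares slope, with explained variance $b^2$ and residual variance $\sigma_\varepsilon^2$. Extending Zhang, Brown and Cai (2019), Zhang and Bradic (2022, Theorem 2) proved that a cross-fitted estimator satisfies
$$
n^{1/2}(\hat\theta-\theta)\to N(0,\sigma_\varepsilon^2+\tau b^2)\tag{1}
$$
if $\beta^*$ is estimated consistently. Their Theorem 5 is the nonlinear counterpart. For $s$-sparse slopes they obtain consistency from $s\log p=o(n)$. This leaves open how far (1) extends and which variance replaces it when it fails.

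Our main contribution is an answer to both questions for each individual law in a large semiparametric class. In effect, only a certain subset of the covariates can be used. That subset is determined by a penalized mutual information, and learning its contribution has no first-order cost. One estimator attains the resulting bound without knowledge of the sparsity, coefficients, link or noise law. Neither the upper nor the lower bound requires Gaussian covariates or linear outcomes.

Most later work on the problem assumes that the fitted predictor converges or is stable; see Zrnic and Candès (2024), Kim et al. (2024), Lee and Kim (2026) and Chernozhukov et al. (2026). Fava (2026) obtains normality of cross-fitted estimators without convergence, under stability and locality conditions. These results do not identify the best variance when consistency is impossible. That classical efficiency bounds can be out of reach in high dimensions was stressed by Robins and Ritov (1997).

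The closest work on our regime concerns regression itself. Verzelen (2012) showed that minimax risks change their behaviour once $s\log(p/s)$ reaches order $n$. Scarlett and Cevher (2017) expressed limits of support recovery through conditional mutual information. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for binary coefficients in the Gaussian linear model. Luneau, Barbier and Macris (2020) found a sequence of such transitions for Gaussian covariates with a known prior and channel. These papers anticipate the form of our criterion. The new results here are the efficiency bound for $\theta$, its adaptive attainment, and inference that remains valid at the transitions.

## 2. Estimation of the mean

### 2.1. From sparsity to information

For $S\subset\{1,\dots,p\}$, let $\mathcal I(S)=I(Y;X_S)$, measured in nats, and let $\sigma_S^2=E\{\mathrm{var}(Y\mid X_S)\}$. Put $\sigma_0^2=E\{\mathrm{var}(Y\mid X)\}$ and
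$$
\lambda=\frac{\log(p/n)}n,\qquad \Gamma(S)=\mathcal I(S)-\lambda|S|,\qquad V(x)=\tau\sigma_Y^2+(1-\tau)x .
$$
The variance in (1) is $V(\sigma_\varepsilon^2)$, and the classical efficiency bound is $V(\sigma_0^2)$. The criterion $\Gamma$ compares the information that a label carries about $X_S$ with the cost, per label, of locating $S$.

Let $\mathrm{BL}(L)$ denote the $L$-Lipschitz functions bounded in absolute value by $L$. For integer $L$, let $\mathcal B(S,L)$ be the set of $p\times L$ matrices with Frobenius norm at most $L$ and with zero rows outside $S$.

The construction has one integer tuning parameter $a\ge9$. Split the labeled indices into $K=\lfloor a^{1/2}\rfloor$ equal folds $I_k$. Let $J_k$ consist of $I_k$ and the $k$th of $K$ equal unlabeled folds. Fewer than $K$ observations from each sample may be discarded to make this possible.

Fix $k$. Let $D$ contain the $N=n(K-2)/K$ labeled indices outside $I_k\cup I_{k+1}$, where $I_{K+1}=I_1$. We estimate information by a contrastive criterion of the type introduced by van den Oord, Li and Vinyals (2018):
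$$
\hat{\mathcal I}(S)=\sup_{\varphi\in \mathrm{BL}(a),\,B\in\mathcal B(S,a)}\frac1N\sum_{i\in D}\Big[\varphi(Y_i,B^TX_i)-\log\Big\{\frac1N\sum_{j\in D}e^{\varphi(Y_j,B^TX_i)}\Big\}\Big].
$$
Set $\hat\Gamma(S)=\hat{\mathcal I}(S)-|S|\log(p/n)/N$. On $\mathcal S=\{S:\lambda|S|\le a\}$, define probabilities $\Pi(S)\propto\exp\{a^2n\hat\Gamma(S)\}$.

### 2.2. From model weights to a stable predictor

The sharp threshold requires training on almost all labels. Near a tie in $\Gamma$, however, the selected model may remain random, and the usual cross-fitting argument breaks down. We therefore aggregate over nested lists of plausible sets. For $A\in\mathcal S$ and $r=1,\dots,a$, put
$$
\Psi(A)=\min\Big\{\lambda|A|,\,-\frac1n\log\sum_{S\supset A}\Pi(S)\Big\},\qquad 
\mathcal L_r=\{A\in\mathcal S:\Psi(A)\le re^{-3a}\}.
$$
We use one of two dictionaries, in both of which $\alpha\in\mathbb R$ is free:
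$$
\begin{aligned}
\text{linear:}\quad&\mathcal H(A)=\{\alpha+\beta^Tx:\ \|\beta\|_2\le a,\ \mathrm{supp}(\beta)\subset A\},\\
\text{index:}\quad&\mathcal H(A)=\{\alpha+g(B^Tx):\ g\in\mathrm{BL}(a),\ B\in\mathcal B(A,a)\}.
\end{aligned}
$$
Let $\mathcal K_r$ consist of all averages of $a^4$ members of $\bigcup_{A\in\mathcal L_r}\mathcal H(A)$, with repetition allowed. Let $\hat f_r\in\mathcal K_r$ be a measurable minimizer, to within $1/n$, of the average over $I_{k+1}$ of $\min[\{Y_i-f(X_i)\}^2,e^a]$. Put $\hat f^{(-k)}=a^{-1}\sum_{r=1}^a\hat f_r$.

Refitting on fresh data follows Fan, Guo and Hao (2012). Averaging over thresholds is related to the random thresholds of Impagliazzo et al. (2022).

We insert these predictors into the estimator of Zhang and Bradic:
$$
\hat\theta=\frac1K\sum_{k=1}^K\Big[\frac1{|J_k|}\sum_{i\in J_k}\hat f^{(-k)}(X_i)+\frac1{|I_k|}\sum_{i\in I_k}\{Y_i-\hat f^{(-k)}(X_i)\}\Big].\tag{2}
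$$
Its variance is estimated through $\hat V=\tau S_Y^2+(1-\tau)K^{-1}\sum_kS_k^2$. Here $S_Y^2$ is the sample variance of the labels, and $S_k^2$ is that of $Y_i-\hat f^{(-k)}(X_i)$ over $I_k$.

### 2.3. Asymptotic normality

Let $\mu=E(X)$ and $C=\mathrm{cov}(X)$. The constants $c\in(0,1]$ and $c_1\ge1$ do not depend on $n$.

**Condition 1.** $E|Y|^{2+c}\le c_1$ and $\sup_{\|w\|_2=1}E|w^T(X-\mu)|^{2+c}\le c_1$.

**Condition 2.** There is a set $\mathcal G$ of at most $e^{o(n)}$ unit vectors with the following property. For all $L,\epsilon>0$ there is a $\gamma>0$, independent of $n$, such that
$$
|Ee^{iw^T(X-\mu)}-e^{-w^TCw/2}|\le\epsilon
$$
whenever $\|w\|_2\le L$ and $|g^Tw|\le\gamma$ for all $g\in\mathcal G$.

Condition 1 follows from Condition 1 of Zhang and Bradic. Condition 2 concerns only the covariates and asks that diffuse linear combinations be nearly normal. It holds for Gaussian $X$ with $\mathcal G=\emptyset$.

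It also holds if $X=\mu+M\xi$, where $\xi$ has $e^{o(n)}$ independent standardized coordinates with bounded moments of order $2+c$. Take for $\mathcal G$ the normalized columns of $M$. Taylor expansion bounds the error by a constant times $\|M^Tw\|_2^2\|M^Tw\|_\infty^c$.

We say that a statement holds *if $a\to\infty$ slowly* if it holds whenever $a=a_n\to\infty$ and $a_n\le\bar a_n$. The sequence $\bar a_n\to\infty$ depends only on the constants and rates in the hypotheses.

**Theorem 1.** *Let Condition 1 hold. Use either the linear dictionary, assuming $V(\sigma_\varepsilon^2)\ge1/c_1$, or the index dictionary, assuming Condition 2 and $V(\sigma_0^2)\ge1/c_1$. Then $\hat\theta$ is unbiased. If $a\to\infty$ slowly, there are nonrandom $V_n\le\sigma_Y^2$ such that*
$$
(n/V_n)^{1/2}(\hat\theta-\theta)\to N(0,1),\qquad nE(\hat\theta-\theta)^2=V_n+o(1),\qquad \hat V=V_n+o_P(1).
$$
*Suppose in addition that some $\beta_n$ satisfies $\|\beta_n\|_2\le c_1$, $\lambda\|\beta_n\|_0\to0$ and $\mathrm{var}\{(\beta_n-\beta^*)^TX\}\to0$. Then $V_n\le\sigma_\varepsilon^2+\tau b^2+o(1)$.*

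The interval $\hat\theta\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ therefore has asymptotic coverage $1-\alpha$ whatever the outcome model. The last assertion recovers (1), or a smaller variance, in the previously covered sparse range. The next section bounds $V_n$ outside that range.

## 3. Beyond consistently estimable outcome models

### 3.1. The attainable variance

**Condition 3.** (i) Either the coordinates of $X$ are independent and $\log p=o(n)$, or $X$ is Gaussian with $\lambda_{\min}(C)\ge1/c_1$.

(ii) Given $X$, the outcome has density $\rho\{y,B_0^T(X-\mu)\}$ with respect to a $\sigma$-finite measure $\nu$. The number of columns of $B_0$ and its Frobenius norm are at most $c_1$. Each $\rho(\cdot,z)$ is a density, the functions $\rho$ and $g^0(z)=\int y\rho(y,z)\,\nu(dy)$ are $c_1$-Lipschitz, and
$$
c_1^{-1}\exp\{-c_1(y^2+\|z\|_2^2)\}\le\rho(y,z)\le c_1 .
$$

Under Condition 1, part (i) implies Condition 2. Part (ii) includes linear models with normal, Laplace or Student errors, as well as logistic and probit models. No sparsity is assumed, and $B_0$, $\rho$ and $\nu$ are unknown.

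To allow for ties in $\Gamma$, define
$$
\begin{aligned}
\overline\sigma^2&=\lim_{\delta\downarrow0}\limsup_n\ \max\{\sigma_S^2:\Gamma(S)\ge\max\Gamma-\delta\},\\
\underline\sigma^2&=\lim_{\delta\downarrow0}\liminf_n\ \min\{\sigma_S^2:\Gamma(S)\ge\max\Gamma-\delta\}.
\end{aligned}
$$
From now on $\tau$, $\sigma_Y^2$ and $\sigma_0^2$ are assumed to converge, as they do along a subsequence. In limit statements, $V$ is evaluated at their limits.

Let $\mathcal O(P,H)$ contain every law $P'$ with $|dP'/dP-1|\le Hn^{-1/2}$, and every law obtained from such a $P'$ by permuting the covariates. For an estimator $\tilde\theta$, put
$$
\mathcal R_H(\tilde\theta)=\sup_{P'\in\mathcal O(P,H)}nE_{P'}\{\tilde\theta-E_{P'}(Y)\}^2 .
$$
If $\tilde\theta$ ignores the ordering of the covariates, this is an ordinary local maximum risk at $P$.

**Theorem 2.** *In the setting of Theorem 1, let Condition 3 hold. If the linear dictionary is used, suppose that $g^0$ is affine. If $a\to\infty$ slowly, then $\mathcal R_H(\hat\theta)=V_n+o(1)$ for every fixed $H$, and*
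$$
\limsup_nV_n\le V(\overline\sigma^2).
$$

The bound contains no estimation error, although the maximizers of $\Gamma$ may have size of order $n/\log(p/n)$. The penalty decides which covariates are used but adds nothing to the variance.

### 3.2. Optimality

**Theorem 3.** *Let Conditions 1 and 3 hold. Suppose that the coordinates of $X$ are independent and identically distributed, and that $B_0$ has $o(n)$ nonzero rows. Then*
$$
\lim_{H\to\infty}\liminf_n\ \inf_{\tilde\theta}\mathcal R_H(\tilde\theta)\ge V(\underline\sigma^2).
$$
*The infimum is over all estimators, including those that depend on $P$.*

When the hypotheses of Theorems 2 and 3 hold and $\overline\sigma^2=\underline\sigma^2=\sigma_*^2$, we obtain
$$
n^{1/2}(\hat\theta-\theta)\to N\{0,\ \tau\sigma_Y^2+(1-\tau)\sigma_*^2\},\tag{3}
$$
and this variance is optimal. The two limits can differ only at exceptional sample sizes, in the following sense.

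**Proposition 1.** *In the setting of Theorem 3, let $S^*$ maximize $\Gamma$. Pass to a subsequence along which $\sigma_{S^*}^2$ converges and $\max_S\{\mathcal I(S)-x\lambda|S|\}\to\Lambda(x)$ for all $x>0$. If $\Lambda$ is differentiable at $1$, then $\overline\sigma^2=\underline\sigma^2=\lim\sigma_{S^*}^2$.*

The convex function $\Lambda$ has at most countably many kinks, and changing $x$ corresponds to rescaling $n$.

**Corollary 1.** *Under the hypotheses of Theorems 2 and 3, let $B_0$ be a vector with $s$ entries equal to $s^{-1/2}$ and all others zero. Suppose that $\lambda s\to\kappa<\infty$ and $I(Y;X)\to I_0$. If $\kappa<I_0$, the variance in (3) is $V(\sigma_0^2)$. If $\kappa>I_0$, it is $\sigma_Y^2$, so the sample mean is optimal for every $m$.*

In the Gaussian linear model, $\mathcal I(S)=\frac12\log(\sigma_Y^2/\sigma_S^2)$, and $\Gamma$ is a population version of the extended Bayesian information criterion of Chen and Chen (2008). With equal coefficients, (1) therefore extends from $s=o(n/\log p)$ to
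$$
s\le(1-\epsilon)\,\frac{n\log(1+b^2/\sigma_\varepsilon^2)}{2\log(p/n)}
$$
for any fixed $\epsilon>0$. The constant is sharp when $\lim\tau<1$. For binary outcomes, the threshold $I_0$ is at most $\log2$.

Unequal coefficients give intermediate bounds. Take standard normal covariates and noise, with two groups of equal coefficients that explain variances $2$ and $1$ and have sizes $0.1/\lambda$ and $1/\lambda$. Then $\Gamma$ selects the first group. For $\tau\to0$ the optimal variance is $2$, whereas the classical bound is $1$ and the sample mean has variance $4$.

These results have limits. Computing (2) requires exhaustive search, and we give no explicit rate for $a$. Sharpness is proved under Condition 3 and the assumptions of Theorem 3. The theorems of Zhang and Bradic need none of these assumptions when a consistent learner is available.

## Appendix A. Notation

Our function classes are translation invariant, so we take $\mu=0$. Write $\ell=\log(p/n)$, and use $\|\cdot\|_2$ for Euclidean and Frobenius norms. For random variables, $\langle\cdot,\cdot\rangle$ is covariance and $\|\cdot\|^2$ is variance. Put $R(f)=\|Y-f(X)\|^2$. Condition 1 gives $\sigma_Y^2\le c_1$ and $\lambda_{\max}(C)\le c_1$.

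We hold $a$ fixed and large while $n\to\infty$. The symbols $O$ and $o$ may depend on $a$ and on other fixed parameters, but are uniform over laws that satisfy the hypotheses with given constants and rates. "With high probability" means with probability tending to one. The symbol $c_2$ denotes constants depending only on $c,c_1$, and $\delta_a$ denotes quantities depending only on $a,c,c_1$ that vanish as $a\to\infty$. A diagonal argument converts statements with errors $\delta_a+o(1)$ into statements for slowly increasing $a$.

Given a fixed integer $L$, put $q=L/\lambda=o(n)$. Uniformly in $0<j\le q$,
$$
\#\{S:|S|\le j\}\le(ep/j)^j=e^{j\ell+o(n)}.\tag{A1}
$$
For $\eta\in(0,1)$, let $\mathcal B_\eta(S)$ contain the $p\times L$ matrices with zero rows outside $S$, norm at most $L+1$, and entries in $\eta(Lq)^{-1/2}\mathbb Z$. Since $\sum_{z\in\mathbb Z}e^{-z^2}<2$, at most $2^de^x$ points of $\mathbb Z^d$ have squared norm at most $x$. Hence
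$$
|\mathcal B_\eta(S)|=e^{O(q)}=e^{o(n)}\qquad\text{if }|S|=O(q).\tag{A2}
$$

## Appendix B. Auxiliary lemmas

**Lemma 1.** *Let Condition 1 hold, and let $\mathbb P$ denote the average over $N'\ge n/L$ labeled observations.*

*(a) Given $\epsilon>0$ and a nonrandom $\mathcal F\subset\mathrm{BL}(L)$, there are a fixed $\eta$ and a set $\mathcal N\subset\mathcal F$ of bounded size for which the following holds with high probability. For all $|S|\le q$, $B\in\mathcal B(S,L)$ and $\varphi\in\mathcal F$, some $B'\in\mathcal B_\eta(S)$ and $\varphi'\in\mathcal N$ satisfy*
$$
(\mathbb P+E)|\varphi(Y,B^TX)-\varphi'(Y,B'^TX)|\le\epsilon .
$$

*(b) If $S$ ranges over a nonrandom family of at most $e^{tn+o(n)}$ sets of size at most $q$, then*
$$
\sup_{S,\,B\in\mathcal B(S,L),\,\varphi\in\mathrm{BL}(L)}|(\mathbb P-E)\varphi(Y,B^TX)|\le L(2tn/N')^{1/2}+o_P(1).
$$

*Proof.* If $0\le F\le1$ and $EF\le\epsilon_2<\epsilon_1$, Chernoff's bound gives $\mathrm{pr}(\mathbb PF>\epsilon_1)\le(e\epsilon_2/\epsilon_1)^{\epsilon_1N'}$. Thus, for small enough $\epsilon_2$, any $e^{Ln+o(n)}$ such functions satisfy $\mathbb PF\le\epsilon_1$ simultaneously with high probability.

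By (A1) and (A2), this applies to the functions $\min(1,\eta q^{-1/2}\|X_S\|_2)$ when $\eta$ is small. It then applies to the indicators of $\|(Y,B'^TX)\|_2>M$, for $B'\in\mathcal B_\eta(S)$, when $M$ is large.

Round the entries of $B$ independently and without bias to adjacent grid points. The result satisfies $\|B'-B\|_2\le\eta$, and the expectation of $\|(B'-B)^Tx\|_2^2$ over the rounding is at most $\eta^2\|x_S\|_2^2/q$. Some rounding therefore has $\mathbb P\min\{1,\|(B'-B)^TX\|_2\}\le\epsilon_1$. The corresponding population mean is at most $c_1^{1/2}\eta$.

Let $\mathcal N$ be an $\epsilon_1$-net of $\mathcal F$ in the supremum norm on the ball of radius $M$. The absolute difference in (a) is then at most
$$
2L\min\{1,\|(B'-B)^TX\|_2\}+\epsilon_1+2L\,1\{\|(Y,B'^TX)\|_2>M\},
$$
which proves (a). Part (b) follows from (a), (A2), Hoeffding's inequality and a union bound. ∎

The next lemma splits a sparse index into a core, drawn from a small nonrandom family, and a part that acts as independent Gaussian noise. Its proof combines a characteristic function calculation like that of Diaconis and Freedman (1984) with an energy increment argument like that of Frieze and Kannan (1999).

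**Lemma 2.** *Let Conditions 1 and 2 hold, and fix $L,\eta,\epsilon$. Let $U$ be a function of $(X,Y)$ with $EU^2\le L$. There is a nonrandom family $\mathcal C$ of $e^{o(n)}$ matrices with the following property. Every $B\in\mathcal B_\eta(S)$ with $|S|\le q$ is a sum $B_1+B_2$ of matrices with disjoint row supports, where $B_1\in\mathcal C$ and*
$$
\sup_{\varphi\in\mathrm{BL}(1)}|E\varphi(U,B_1^TX,B_2^TX)-E\varphi(U,B_1^TX,G)|\le\epsilon .\tag{A3}
$$
*Here $G\sim N(0,B_2^TCB_2)$ is independent of $(X,Y)$.*

*Proof. Step 1.* Fix $B_1$ with norm at most $L+1$. We construct a set $\mathcal G(B_1)$ of at most $|\mathcal G|+O(1)$ unit vectors, and a constant $\gamma>0$ independent of $B_1$. They will ensure (A3) whenever $\|B_2\|_2\le L+1$ and $\|B_2^Tg\|_2\le\gamma$ for all $g\in\mathcal G(B_1)$.

Both laws in (A3) have bounded second moments. By tightness and uniqueness of characteristic functions, it suffices that their characteristic functions differ by at most some $\epsilon_1>0$ at a fixed finite set of frequencies $(x,y)$. At one such frequency the difference is $E(\chi h_w)$, where
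$$
\chi=\exp\{ix^T(U,B_1^TX)\},\qquad h_w=e^{iw^TX}-e^{-w^TCw/2},\qquad w=B_2y .
$$
Here $\|w\|_2\le L'$ for a constant $L'$.

Call $w$ flat if $\|w\|_2\le L'$ and $|g^Tw|\le\gamma_0$ for all $g\in\mathcal G$. Apply Condition 2 to $w$, $w'$ and $w-w'$. For small $\gamma_0$, all flat $w,w'$ satisfy
$$
|Eh_w\bar h_{w'}|\le\big|e^{-(w-w')^TC(w-w')/2}-e^{-(w^TCw+w'^TCw')/2}\big|+\epsilon_1^2/4\le|w^TCw'|+\epsilon_1^2/4 .
$$
Call a flat $w$ bad if $|E\chi h_w|>\epsilon_1$. Let $w_1,\dots,w_J$ be a sequence of bad vectors with $|w_i^TCw_j|\le\epsilon_1^2/4$ for $i\ne j$. For suitable $\vartheta_j$ of modulus one,
$$
J^2\epsilon_1^2\le E\Big|\sum_j\vartheta_jh_{w_j}\Big|^2\le4J+J^2\epsilon_1^2/2,
$$
so $J\le8/\epsilon_1^2$.

Take a maximal such sequence. Every bad $w$ then has $|w^TCw_j|>\epsilon_1^2/4$ for some $j$, while $\|Cw_j\|_2\le c_1L'$. For each frequency, add the normalized nonzero vectors $Cw_j$ to $\mathcal G$. For small $\gamma$, every $B_2y$ is then flat and not bad, as required.

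*Step 2.* Start from $B_1=0$ and $B_2=B$. If some $g\in\mathcal G(B_1)$ has $\|B_2^Tg\|_2>\gamma$, put
$$
T_g=\{j:|g_j|>\gamma q^{-1/2}/(2L+2)\},
$$
so that $|T_g|=O(q)$. Rows outside $T_g$ contribute at most $\gamma/2$ to $\|B_2^Tg\|_2$. The rows of $B_2$ in $T_g$ therefore have joint norm above $\gamma/2$. Move them from $B_2$ to $B_1$.

Each move lowers $\|B_2\|_2^2$ by at least $\gamma^2/4$, so the procedure stops after $O(1)$ moves, and (A3) then holds. Given the current $B_1$, a move has at most $\{|\mathcal G|+O(1)\}e^{O(q)}=e^{o(n)}$ possible outcomes, by (A2). Let $\mathcal C$ be the set of possible final values of $B_1$. ∎

**Lemma 3.** *Let Conditions 1 and 2 hold, and fix $\epsilon>0$. There is a nonrandom family $\mathcal A$ of $e^{o(n)}$ sets such that, with high probability, every $S\in\mathcal S$ contains some $A\in\mathcal A$ with $\hat\Gamma(S)\le\Gamma(A)+5\epsilon$.*

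*Proof.* The functions $y\mapsto e^{\varphi(y,z)}$ are uniformly Lipschitz, bounded, and bounded away from zero. By Lemma 1(b) with $S=\emptyset$, the inner average in $\hat{\mathcal I}$ may be replaced by its expectation over $Y$, at a uniform cost $o_P(1)$. Hence, with high probability,
$$
\hat{\mathcal I}(S)\le\sup_{\varphi\in\mathcal F,\,B\in\mathcal B(S,2a)}\mathbb P\varphi(Y,B^TX)+\epsilon,
$$
where $\mathbb P$ is the average over $D$ and
$$
\mathcal F=\{\varphi\in\mathrm{BL}(2a):Ee^{\varphi(Y,z)}=1\text{ for all }z\}.
$$
At a further cost $\epsilon$, Lemma 1(a) with $L=2a$ restricts the supremum to $\varphi\in\mathcal N$ and $B\in\mathcal B_\eta(S)$.

Split $B=B_1+B_2$ by Lemma 2 with $U=Y$. The function $\bar\varphi(y,z)=\log Ee^{\varphi(y,z+G)}$ again belongs to $\mathcal F$. Put
$$
\Delta=\varphi(Y,B_1^TX+B_2^TX)-\bar\varphi(Y,B_1^TX).
$$
The variable $e^\Delta$ is a bounded Lipschitz function of $(Y,B_1^TX,B_2^TX)$. Its mean would be one if $B_2^TX$ were replaced by $G$. Taking the tolerance in Lemma 2 small enough gives $Ee^\Delta\le1+\epsilon$.

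If $B_2$ has $j$ nonzero rows, Markov's inequality yields
$$
\mathrm{pr}(\mathbb P\Delta>j\ell/N+2\epsilon)\le e^{-j\ell-\epsilon N}.
$$
By (A1) and (A2), there are at most $e^{j\ell+o(n)}$ such pairs $(\varphi,B)$. Summing over $j\le q$ shows that, with high probability, $\mathbb P\Delta\le j\ell/N+2\epsilon$ for all pairs.

Let $A$ be the row support of $B_1$, and let $\mathcal A$ be the family of these supports. By Lemma 1(b) with $t=0$, uniformly and with high probability,
$$
\mathbb P\bar\varphi(Y,B_1^TX)\le E\bar\varphi(Y,B_1^TX)+\epsilon\le\mathcal I(A)+\epsilon .
$$
The last step is the Donsker–Varadhan inequality, since $e^{\bar\varphi}$ has mean one under the product of the marginals. As $j\le|S|-|A|$, we conclude that $\hat\Gamma(S)\le\mathcal I(A)-|A|\ell/N+5\epsilon\le\Gamma(A)+5\epsilon$. ∎

**Lemma 4.** *In the setting of Theorem 1, let $U$ be a centred function of $(X,Y)$ with $EU^2\le c_1$, and fix $\epsilon>0$. There is a nonrandom family $\mathcal A_U$ of $e^{o(n)}$ sets with the following property. For every $S\in\mathcal S$ and $h\in\mathcal H(S)$, there are $A\in\mathcal A_U$ with $A\subset S$, and $\bar h\in\mathcal H(A)$, such that $\langle U,h-\bar h\rangle\le\epsilon$.*

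*Proof.* Put $q=a/\lambda$. For the linear dictionary, the vector $d=E(UX)$ has norm at most $c_1$. Hence $T=\{j:|d_j|>\epsilon/(aq^{1/2})\}$ has size $O(q)$. Deleting the coefficients of $h$ outside $T$ changes $\langle U,h\rangle$ by at most $\epsilon$. Take $A=S\cap T$, and let $\mathcal A_U$ consist of the subsets of $T$.

For the index dictionary, write $h=\alpha+g(B^Tx)$. Round $B$ towards zero onto the grid, which changes $h$ by $O(\eta)$ in $L_2$. Split the rounded matrix by Lemma 2 with $L=a$. Let $A$ be the row support of $B_1$, and put $\bar h(x)=Eg(B_1^Tx+G)\in\mathcal H(A)$. Clipping $U$ at $\pm M$ changes $E\{Ug(\cdot)\}$ by at most $ac_1/M$, and (A3) applies after clipping. Choose $M$ large, and then choose $\eta$ and the tolerance in (A3) small. ∎

Under Condition 3, write $Z=B_0^TX$, $Z_S=E(Z\mid X_S)$ and $Z_S'=Z-Z_S$. Then $Z_S'$ is independent of $X_S$, and $Z_S=B_S^TX$ for a matrix $B_S$ supported on $S$ with norm at most $c_1^2$. The density of $Y$ given $X_S$ is $\rho_S(y,Z_S)$, where $\rho_S(y,z)=E\rho(y,z+Z_S')$. This function is $c_1$-Lipschitz, and Jensen's inequality gives
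$$
-c_2(1+y^2+\|z\|_2^2)\le\log\rho_S(y,z)\le\log c_1 .\tag{A4}
$$
The variables $\log\rho_S(Y,Z_S)$ are therefore uniformly integrable, and $\mathcal I(S)\le c_2$.

**Lemma 5.** *Let Conditions 1 and 3 hold, and let the sets below be nonrandom.*

*(a) With high probability, $\hat{\mathcal I}(S)\ge\mathcal I(S)-\delta_a$.*

*(b) For the dictionaries allowed in Theorem 2, $\inf_{h\in\mathcal H(S)}R(h)\le\sigma_S^2+\delta_a$.*

*(c) If $A\subset S$ and $\mathcal I(S)-\mathcal I(A)\to0$, then $\sigma_A^2-\sigma_S^2\to0$.*

*Proof.* (a) For large $a$, the function
$$
\varphi(y,z)=\log\frac{\max\{\rho_S(y,z),a^{-1/2}\}}{\max\{\rho_\emptyset(y,0),a^{-1/2}\}}
$$
belongs to $\mathrm{BL}(a)$. By (A4), $E\varphi(Y,Z_S)\ge\mathcal I(S)-\delta_a$. For every $z$,
$$
Ee^{\varphi(Y,z)}\le1+E\min\{1,a^{-1/2}/\rho_\emptyset(Y,0)\}\le1+\delta_a .
$$
Replace the inner average in $\hat{\mathcal I}$ as in Lemma 3, and apply the law of large numbers.

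(b) The conditional mean $E(Y\mid X_S)$ is the $c_1$-Lipschitz function $z\mapsto Eg^0(z+Z_S')$ evaluated at $Z_S$. It is affine if $g^0$ is. For the index dictionary, clip it at $\pm a$.

(c) We have $\sigma_A^2-\sigma_S^2=E[\{Y-E(Y\mid X_A)\}E(Y\mid X_S)]$. This expectation vanishes if $Y$ is redrawn from its law given $X_A$. By Pinsker's inequality, redrawing changes the law of $(Y,X_S)$ by $o(1)$ in total variation. Under both laws the integrand has a bounded moment of order $1+c/2$. ∎

**Lemma 6.** *Given $W$, let $O_1,O_2,\dots$ be independent and identically distributed. Let $\zeta_i=\zeta(O_i,W)$ be bounded, with $E(\zeta_i\mid W)=0$. Put*
$$
F=E\Big(\sum_{i\le n}\zeta_i\,\Big|\,O_1,\dots,O_n\Big),\qquad \omega_j=E\{E(\zeta_j\mid O_1,\dots,O_j)^2\}.
$$
*Then, for $n'>n$,*
$$
EF^2\le\Big(\frac{n'}{n'-n}\Big)^2\sum_{j=n+1}^{n'}\omega_j .
$$

*Proof.* The function $F$ is symmetric. Let $F_j$ be its average over all $n$-subsets of $O_1,\dots,O_j$. These $U$-statistics form a reverse martingale, so $\sum_{j>n}E(F_j-F_{j-1})^2\le EF^2$. Subsets that omit $j$ are uncorrelated with $\zeta_j$. Hence
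$$
E\{(F_j-F_{j-1})\zeta_j\}=(n/j)E(F\zeta_n)=EF^2/j .
$$
It follows that $EF^2\le n'\{\omega_jE(F_j-F_{j-1})^2\}^{1/2}$ for $n<j\le n'$. Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

## Appendix C. Proofs of the main results

### Proof of Theorem 1

*Step 1: the lists.* Put $t_0=e^{-3a}$. Replacing one observation changes every $\hat{\mathcal I}(S)$, and hence every $\Psi(A)$, by $O(1/n)$. McDiarmid's inequality gives
$$
\max_{A\in\mathcal A}|\Psi(A)-E\Psi(A)|=o_P(1)\tag{A5}
$$
for any nonrandom $\mathcal A\subset\mathcal S$ of size $e^{o(n)}$. The function $\Psi$ is increasing under inclusion. Since $\sum_A\sum_{S\supset A}\Pi(S)\le2^{a/\lambda}$, (A1) gives $|\mathcal L_r|\le e^{rt_0n+o(n)}$.

*Step 2: the refits.* Every $f$ in the closed convex hull of the dictionary has $\|f\|^2\le c_1a^2$ and $E|f-Ef|^{2+c}\le c_2a^{2+c}$. For centred $U$ and $M\ge32EU^2$,
$$
0\le EU^2-\inf_\alpha E\min\{(U-\alpha)^2,M\}\le3E\{U^21(|U|>M^{1/2}/2)\}.\tag{A6}
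$$
To verify this for $|\alpha|\le M^{1/2}/2$, restrict the expectation to $|U|\le M^{1/2}/2$ and expand the square. For larger $|\alpha|$, Chebyshev's inequality shows that the expected loss is at least $M/16-EU^2\ge EU^2$. With $M=e^a$ and $U$ equal to $Y-f(X)$ centred, the right side of (A6) is at most $c_2/a$.

For $f\in\mathcal K_r$, the truncated loss has the form considered in Lemma 1, with $L=\lceil e^a\rceil$. Its support is a union of $a^4$ members of $\mathcal L_a$. Given $D$, there are at most $e^{a^5t_0n+o(n)}$ such unions. Lemma 1(b) bounds the uniform deviation on $I_{k+1}$ by $L(2Ka^5t_0)^{1/2}+o_P(1)$. Consequently, with high probability,
$$
R(\hat f_r)\le\inf_{f\in\mathcal K_r}R(f)+c_2/a\qquad(r=1,\dots,a).\tag{A7}
$$

*Step 3: a nonrandom limit.* For $r=1,\dots,a+1$, let $\bar{\mathcal K}_r$ be the closed convex hull, in $L_2$ modulo constants, of
$$
\bigcup\{\mathcal H(A):A\in\mathcal S,\ E\Psi(A)\le(r-1/2)t_0\}.
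$$
These sets increase with $r$ and contain zero. Let $f_r$ minimize $R$ over $\bar{\mathcal K}_r$. It is nonrandom and does not depend on $k$.

Following Maurey's sampling argument, draw $a^4$ independent terms from a convex combination close to $f_r$. The expected risk of their average exceeds the risk of that combination by at most $c_1a^2/a^4$. Thus some nonrandom average of $a^4$ terms has risk at most $R(f_r)+c_2/a$. By (A5), it belongs to $\mathcal K_r$ with high probability. Hence (A7) gives
$$
R(\hat f_r)\le R(f_r)+c_2/a .\tag{A8}
$$

Next apply Lemma 4 with $\epsilon=1/a$ and $U$ equal to $Y-f_{r+1}(X)$ centred. Let $h\in\mathcal H(S)$ with $S\in\mathcal L_r$. The resulting $A\subset S$ has $\Psi(A)\le rt_0$. By (A5), with high probability all such $A$ satisfy $E\Psi(A)\le(r+1/2)t_0$, so $\bar h\in\bar{\mathcal K}_{r+1}$.

The projection inequality gives $\langle U,\bar h-f_{r+1}\rangle\le0$, and so $\langle U,h-f_{r+1}\rangle\le1/a$. Averaging over the terms of $\hat f_r$ yields
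$$
R(\hat f_r)\ge R(f_{r+1})+\|\hat f_r-f_{r+1}\|^2-2/a .
$$
Together with (A8), this gives
$$
\|\hat f_r-f_{r+1}\|^2\le R(f_r)-R(f_{r+1})+c_2/a .
$$
Put $f^\circ=a^{-1}\sum_{r=1}^af_{r+1}$. The differences telescope, so $\|\hat f^{(-k)}-f^\circ\|^2\le c_2/a$ with high probability. This squared norm never exceeds $4c_1a^2$, and therefore
$$
E\|\hat f^{(-k)}-f^\circ\|^2\le c_2/a+o(1).\tag{A9}
$$
Convexity of $R$ also gives
$$
R(f^\circ)\le R(f_2)\le\inf_{h\in\mathcal H(A)}R(h)\qquad\text{whenever }E\Psi(A)\le t_0 .\tag{A10}
$$

*Step 4: inference.* The predictor $\hat f^{(-k)}$ is independent of the observations in $J_k$, so (2) is unbiased. Let $\theta^\circ$ be (2) with every predictor replaced by $f^\circ$. Conditioning within each fold and applying Minkowski's inequality gives
$$
nE(\hat\theta-\theta^\circ)^2\le K\,E\|\hat f^{(-1)}-f^\circ\|^2\le c_2a^{-1/2}+o(1).\tag{A11}
$$
Taking $f^\circ$ centred,
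$$
n(\theta^\circ-\theta)=\sum_{i\le n}\{Y_i-\theta-(1-\tau)f^\circ(X_i)\}+\tau\sum_{i>n}f^\circ(X_i).
$$
Thus $n\,\mathrm{var}(\theta^\circ)=V\{R(f^\circ)\}$, which we call $V_n$. It lies in $[1/c_1,\sigma_Y^2]$. Since $\tau m\le n$, Lyapunov's theorem applies. With (A11), this proves the assertions on normality and mean squared error.

Replacing $\hat f^{(-k)}$ by $f^\circ$ changes $S_k$ by at most the sample standard deviation of their difference. Hence (A9) and the law of large numbers give the assertion on $\hat V$.

Finally, the support $A$ of $\beta_n$ has $\Psi(A)\le\lambda|A|\to0$. Apply (A10) to $\beta_n^Tx$, clipped at $\pm a$ for the index dictionary. This gives $R(f^\circ)\le\sigma_\varepsilon^2+\delta_a+o(1)$. ∎

### Proof of Theorem 2

Let $S^*$ maximize $\Gamma$. Since $\Gamma(S^*)\ge0$, we have $\lambda|S^*|\le\mathcal I(S^*)\le c_2$, so $S^*\in\mathcal S$. Lemma 5(a) and $n/N=K/(K-2)$ give $\max\hat\Gamma\ge\max\Gamma-\delta_a$ with high probability. By (A1),
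$$
\Pi\{S:\hat\Gamma(S)<\max\hat\Gamma-2/a\}\le e^{an+o(n)-2an}\to0 .
$$
Apply Lemma 3 with $\epsilon=1/a$. With high probability, sets $S$ of total $\Pi$-mass at least $1/2$ contain some $A\in\mathcal A$ with $\Gamma(A)\ge\max\Gamma-\delta_a$. One such $A$ has $\sum_{S\supset A}\Pi(S)\ge1/(2|\mathcal A|)$, and hence $\Psi(A)=o(1)$.

By (A5), for large $n$ there is therefore a nonrandom $A$ with $\Gamma(A)\ge\max\Gamma-\delta_a$ and $E\Psi(A)\le t_0$. Now (A10) and Lemma 5(b) give $R(f^\circ)\le\sigma_A^2+\delta_a$. This proves the bound on $V_n$.

If $|dP'/dP-1|\le Hn^{-1/2}$, the likelihood ratio of the labeled sample has second moment at most $e^{H^2}$. Events of high probability under $P$ thus have high probability under $P'$. The predictors use only labeled data, and variances of functions of $(X,Y)$ change by a factor $1+o(1)$. So (A9) and (A11) hold under $P'$ with the same $f^\circ$. Moreover, $\theta^\circ$ is unbiased under $P'$, with variance $\{V_n+o(1)\}/n$. Permuting the covariates changes neither the hypotheses nor $V_n$, which proves the assertion on $\mathcal R_H$. ∎

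### Proof of Theorem 3

*Step 1: hiding covariates.* Fix $\eta>0$ and put $n'=\lfloor(1+\eta)n\rfloor$. Let $T$ be the row support of $B_0$. Let $S$ maximize $\mathcal I(S)-\lambda|S|/(1+\eta)$. Then $S\subset T$, and
$$
\Gamma(S)\ge\max\Gamma-c_2\eta,\qquad n'\{\mathcal I(S\cup A)-\mathcal I(S)\}\le|A|\ell\quad(A\subset T\setminus S).\tag{A12}
$$
Put $k=|T\setminus S|=o(n)$. Choose $k$ disjoint blocks in $S^c$, each of size at least $p/n$ and containing exactly one element of $T\setminus S$. In each block, independently, swap that element with a uniformly chosen member. Denote the resulting permutation by $W$. This is the block structure of sparse superposition codes (Joseph and Barron, 2012). A superscript $w$ indicates that the covariates have been permuted by $w$.

*Step 2: a local submodel.* Fix $M$, and let $\mathcal E=\{|Y|\le M,\ \|Z_S\|_2\le M\}$. Put
$$
v=\{Y-E(Y\mid X_S,\mathcal E)\}1_{\mathcal E}.
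$$
Then $|v|\le2M$, $E(v\mid X_S)=0$ and $E(Yv)=Ev^2$. With $U=Y-E(Y\mid X_S)$, the conditional Cauchy–Schwarz inequality gives
$$
0\le\sigma_S^2-Ev^2\le E(U^21_{\mathcal E^c})+E\{U^2\,\mathrm{pr}(\mathcal E^c\mid X_S)\}.
$$
Let $u$ be $E(Y\mid X_S)$ clipped at $\pm M$ and then centred. By Condition 1, as $M\to\infty$ and uniformly in $n$,
$$
Ev^2+\tau Eu^2-V(\sigma_S^2)\to0,\qquad E(Yv)+\tau E(Yu)-V(\sigma_S^2)\to0 .\tag{A13}
$$

For a second large constant $M'$, define
$$
\chi=\frac{1(\|Z_S'\|_2\le M')}{\mathrm{pr}(\|Z_S'\|_2\le M')},\qquad \psi=v\chi\,\frac{\rho_S(Y,Z_S)}{\rho(Y,Z)} .
$$
Condition 3 makes $\psi$ bounded, uniformly in $n$. Direct integration gives $E(\psi\mid X)=0$ and $E(\psi\mid Y,X_S)=v$. For $|t|\le H'$, let
$$
dP_t=(1+n^{-1/2}t\tau u)(1+n^{-1/2}t\psi)\,dP .
$$
All laws $P_t^w$ belong to $\mathcal O(P,H)$ for some fixed $H$. Their covariate marginal and their mean $\theta(t)$ do not depend on $w$, and
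$$
n^{1/2}\theta'(t)=E(Yv)+\tau E(Yu)+o(1).\tag{A14}
$$
In what follows, $W$ is random and, given $W$, the observations $O_i=(X_i,Y_i)$ are drawn from $P_t^W$. All estimates are uniform in $|t|\le H'$.

*Step 3: the hidden covariates do not help prediction.* Let $\bar\rho_j$ be the density of $Y_j$ given $X_j,O_1,\dots,O_{j-1}$. Put $d_j=E\log(\bar\rho_j/\rho_S)(O_j)$, which is nonnegative. We claim that
$$
\sum_{j\le n'}d_j=o(n).\tag{A15}
$$
Passing from such a bound to a statement about prediction follows the area argument of Reeves, Xu and Zadik (2019).

Let $W'$ be an independent copy of $W$. The chain rule and boundedness of $\psi$ give
$$
\sum_{j\le n'}d_j\le O(n^{1/2})+E\log E_{W'}\prod_{i\le n'}\frac{\rho^{W'}(O_i)}{\rho_S(O_i)} .
$$
By symmetry, we may take $W$ to be the identity. Let $A\subset T\setminus S$ be the set of elements fixed by $W'$. Each value of $A$ has probability at most $e^{-|A|\ell}$. Integrating out the covariates outside $T$ turns $\rho^{W'}$ into $\rho_{S\cup A}$. By Jensen's inequality, the last expectation is therefore at most
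$$
k\log2+E\max_{A\subset T\setminus S}\Big\{\sum_{i\le n'}\log\frac{\rho_{S\cup A}(O_i)}{\rho_S(O_i)}-|A|\ell\Big\}.
$$
Replace $\rho_{S\cup A}$ by the larger quantity $\max(\rho_{S\cup A},\epsilon)$. The summands that depend on $A$ are now bounded, so the expected maximum of their $2^k$ centred sums is $O\{(nk)^{1/2}\}=o(n)$. By (A4) and (A12), the mean of each expression in braces is at most $n'\delta(\epsilon)+O(n^{1/2})$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. This proves (A15).

*Step 4: Fisher information.* Put $\psi_i=\psi^W(O_i)/\{1+n^{-1/2}t\psi^W(O_i)\}$. After mixing over $W$, the score for $t$ in the semi-supervised experiment is
$$
n^{-1/2}\sum_{i\le n+m}\frac{\tau u(X_i)}{1+n^{-1/2}t\tau u(X_i)}+n^{-1/2}E\Big(\sum_{i\le n}\psi_i\,\Big|\,O_1,\dots,O_n\Big).
$$
The two terms are orthogonal, because each $\psi_i$ is centred given $W$ and all covariates. The first has variance $\tau Eu^2+o(1)$.

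Let $v_i=v(O_i)$. Its law does not depend on $W$, and $Ev_i=O(n^{-1/2})$. The second term of the score equals
$$
n^{-1/2}\sum_{i\le n}(v_i-Ev_i)+n^{-1/2}F,
$$
where $F$ is defined as in Lemma 6 with $\zeta_i=\psi_i-v_i+Ev_i$. The first part has variance $Ev^2+o(1)$.

To bound $F$, let $\bar\chi_j$ be the average of $\chi^w(X_j)$ over the posterior of $W$ given $O_1,\dots,O_{j-1}$. Bayes' formula gives
$$
E(\psi_j\mid O_1,\dots,O_j)=v_j\bar\chi_j\,(\rho_S/\bar\rho_j)(O_j).
$$
Pinsker's inequality gives $E|(\rho_S/\bar\rho_j)(O_j)-1|\le(2d_j)^{1/2}$. The displayed conditional expectation and $v_j\bar\chi_j$ are both bounded, so their difference has second moment $O(d_j^{1/2})$.

Since $X_j$ is independent of the past, Jensen's inequality gives $E(\bar\chi_j-1)^2\le\mathrm{var}(\chi)\le c_2/M'^2$. Consequently,
$$
\omega_j\le c_2M^2/M'^2+O(d_j^{1/2})+O(1/n).
$$
Lemma 6 and (A15) now yield
$$
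\limsup_n n^{-1}EF^2\le c_2(1+\eta)^2\eta^{-1}M^2/M'^2 .
$$
Given $\eta$, $M$ and $\epsilon>0$, we may thus choose $M'$ so that the Fisher information satisfies $\mathcal J(t)\le Ev^2+\tau Eu^2+\epsilon$ for all large $n$.

*Step 5: conclusion.* We use the van Trees inequality (Gill and Levit, 1995) with prior density $\cos^2\{\pi t/(2H')\}/H'$ on $[-H',H']$. It states that every estimator has Bayes risk at least
$$
\frac{\{E\theta'(t)\}^2}{E\mathcal J(t)+\pi^2/H'^2},
$$
where the expectations are over the prior. Its regularity conditions hold because the likelihood is a positive polynomial in $t$.

The Bayes risk is at most $\mathcal R_H(\tilde\theta)/n$. Insert (A14) and the bound on $\mathcal J$. Let $n\to\infty$, then take $\epsilon$ small and $H'$ large, and finally let $M\to\infty$ using (A13). The left side in Theorem 3 is then at least $\liminf_nV(\sigma_S^2)$. By the first inequality in (A12), letting $\eta\to0$ completes the proof. ∎

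### Proof of Proposition 1

For independent covariates and $i\notin A$, the increment $\mathcal I(A\cup\{i\})-\mathcal I(A)=I(X_i;Y,X_A)$ increases with $A$. Hence
$$
\Gamma(A\cup S^*)+\Gamma(A\cap S^*)\ge\Gamma(A)+\Gamma(S^*).
$$
Let $A=A_n$ satisfy $\Gamma(A)\ge\max\Gamma-o(1)$. By the display, $A\cup S^*$ has the same property. For any sequence with this property,
$$
\Lambda(x)\ge\Lambda(1)-(x-1)\lambda|A|-o(1)\qquad(x>0).
$$
Thus $\lambda|A|\to-\Lambda'(1)$ and $\mathcal I(A)\to\Lambda(1)-\Lambda'(1)$. In particular, $\mathcal I(A)$, $\mathcal I(S^*)$ and $\mathcal I(A\cup S^*)$ share one limit. Two applications of Lemma 5(c) give $\sigma_A^2-\sigma_{S^*}^2\to0$. ∎

### Proof of Corollary 1

Let $T$ be the support of $B_0$, and put $j=|S\cap T|$. The information $\mathcal I(S)$ depends only on $j$. It is convex in $j$, by the monotonicity of increments noted above. Hence
$$
\Gamma(S)\le(j/s)\{I(Y;X)-\lambda s\},
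$$
with equality at $S=\emptyset$ and $S=T$. Sets with $\Gamma(S)\ge\max\Gamma-o(1)$ therefore have $j/s\to1$ if $\kappa<I_0$, and $j/s\to0$ if $\kappa>I_0$. Since $g^0$ is Lipschitz, $\sigma_S^2-\sigma_0^2\le c_2(1-j/s)$ and $\sigma_Y^2-\sigma_S^2\le c_2j/s$. The result follows from Theorems 1–3. ∎
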